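# MEASURING ELIGIBILITY SETS WITH FEW REPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eligibility set collects the input parameters whose output distribution lies within a Kolmogorov–Smirnov radius of the real data. Its volume quantifies non-identifiability. With $N$ observations, the usual procedure simulates each of $m$ random parameters $n=\omega(N)$ times. We ask how small $n$ can be if the volume must be recovered for every black-box simulator, allowing a margin $\varepsilon$ in the radius. For scalar outputs, with $m\to\infty$ and $\log m=O(N^{1/4})$, consistent recovery at every fixed relative margin is possible if and only if $n=\omega(N/\log m)$. For $K$ arbitrarily dependent output features, fixed additive accuracy and large $m$ with $\log m\le\varepsilon^{-1/2}$, the least $n$ is $\varepsilon^{-2}\min\{1,\sqrt K/\log m\}$, up to a factor subpolynomial in $K$. Once $K\ge(\log m)^{2+\delta}$, the usual accept–reject rule is optimal up to a constant. The finite-sample lower bounds assume a radius in $[\varepsilon,1/16]$ and data that split evenly at the median of each feature.

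## 1 INTRODUCTION

The input parameters of a stochastic simulation model must often be calibrated from observations of its output alone. Many parameter values may then explain the data equally well. Bai and Lam (2020) propose to report all of them. Their *eligibility set* consists of the parameters whose output distribution is within Kolmogorov–Smirnov (KS) distance $q_{1-\alpha}/\sqrt N$ of the empirical distribution of $N$ real observations. It is an asymptotic confidence region whether or not the model is identifiable, and its size indicates how ill-posed the calibration is.

To compute the set, they sample $m$ representative parameters, simulate each $n$ times, and accept those whose simulated sample passes the KS test. Their coverage theorem takes $n=\omega(N)$, so that the simulation noise is negligible next to the radius. Their type II error bound deteriorates as $m$ grows. Bai et al. (2021) extend the framework to high-dimensional outputs by extracting $K$ features and aggregating their KS statistics.

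In this paper, we study how far the replication size $n$ can be reduced in this experiment, by any method of analysis. We ask only for the volume of the set, to additive accuracy $\gamma$ and with a margin $\varepsilon$ in the radius. A lower bound for this modest target also applies to any more detailed description from which the volume can be read.

Our results are as follows. Suppose that $\gamma\le1/100$, that $\gamma^{-3}\le m\le\exp(\varepsilon^{-1/2})$, that the radius lies in $[\varepsilon,1/16]$, and that each feature of the data splits evenly at its median. For a fixed number of features, the least replication size is
$$n^*\asymp\frac{\log^2(1/\gamma)}{\varepsilon^2\log m}.$$
For a fixed accuracy and any number of features,
$$n^*=\frac{1}{\varepsilon^2}\min\left\{1,\frac{\sqrt K}{\log m}\right\}\cdot\exp\left(\pm O\left(1+\sqrt{\log K}\right)\right).$$
Thus representatives can substitute for replications, even when nothing links the outputs at different parameters. The saving ends at $K=(\log m)^{2+o(1)}$ features. The upper bounds replace the accept–reject decision by a weight that may be negative.

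We discuss the closest earlier work. For a single binary output, the experiment is a population of $m$ coins, each tossed $n$ times. Following Tian et al. (2017), Vinayak et al. (2019) show that the distribution of the biases can be learned at the optimal Wasserstein rate $1/\sqrt{n\log m}$ when $\log m\lesssim n\le m^{2/9-\delta}$. Our rate for one binary output and fixed $\gamma$ is the counterpart of theirs, and we claim no novelty for it. Jin (2008), who uses Fourier methods, and Brennan et al. (2020) estimate the proportion of nonzero or large effects in one-parameter families. Nested simulation treats the probability that a conditional mean exceeds a threshold (Gordy and Juneja 2010; Giles and Haji-Ali 2019). In these problems each unit is judged by one unknown number. Here it is judged by $K$ unknown distribution functions with unknown dependence. We show that passing from a coin to an entire distribution function costs only a constant, whereas passing to $K$ features costs about $\sqrt K$.

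Several of our tools are borrowed. The construction uses approximate inclusion–exclusion (Linial and Nisan 1990; Buhrman et al. 1999) and the Poisson estimator (see Beskos et al. 2006). The lower bounds use the duality between estimation and polynomial approximation (Cai and Low 2011; Polyanskiy and Wu 2019). Their extension to $K$ features adapts the argument of Nisan and Szegedy (1994) and the composition of dual witnesses with asymmetric errors in Bun et al. (2018).

Section 2 states the problem. Sections 3 and 4 introduce and construct the weights, and Section 5 proves their guarantees. Section 6 proves the lower bounds and derives the rates above. Section 7 concludes.

## 2 PROBLEM SETTING AND NOTATIONS

A *simulator* is any measurable family $\{P^\theta:\theta\in\Theta\}$ of distributions on $\mathbb R^K$. We call the coordinates features. For distributions $P$ and $G$ with marginal distribution functions $F_j$ and $G_j$, let
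$$d(P,G)=\max_{j\le K}\sup_{x\in\mathbb R}|F_j(x)-G_j(x)|.$$
The reference distribution $G$ is known. In calibration it is the empirical distribution $P_N^{\theta_0}$ of the real data, on which we condition until Corollary 12.

Let $\pi$ be an atomless probability distribution on the Euclidean parameter space $\Theta$. The eligibility set of radius $r$ and its volume are
$$\tilde\Theta(r)=\{\theta:d(P^\theta,G)\le r\},\qquad V(r)=\pi(\tilde\Theta(r)).$$
We observe independent representatives $\theta_1,\dots,\theta_m\sim\pi$ and, independently for each $i$, an i.i.d. sample of size $n$ from $P^{\theta_i}$. A possibly randomized estimator $\hat V$ is *accurate* if, for every simulator,
$$\mathbb P\big(V(r)-\gamma\le\hat V\le V(r+\varepsilon)+\gamma\big)\ge0.9.\tag{1}$$
We write $n^*$ for the least $n$ that admits an accurate estimator.

Throughout, $0<\varepsilon<1$, $0<\gamma\le1/100$ and $m\ge\gamma^{-3}$. We put
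$$\lambda=\log(1/\gamma),\qquad\Lambda=\log(eK).$$
The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $I(\cdot)$ for an indicator and $P\phi=\int\phi\,dP$.

Besides the inequalities of Hoeffding and Bernstein, we use the following known results.

- **DKW inequality** (Massart 1990). An empirical distribution function of $\nu$ i.i.d. observations has uniform error above $x$ with probability at most $2e^{-2\nu x^2}$.
- **Approximate inclusion–exclusion** (Buhrman et al. 1999; see also de Wolf 2008). For $H\ge1$, some multilinear polynomial of degree at most $C\sqrt{bH}$ is within $e^{-H}$ of $x_1\cdots x_b$ on $\{0,1\}^b$. If its degree is at most $s$, Möbius inversion shows that its absolute coefficients sum to at most $2(1+2b)^s$.
- **Matrix Chernoff bound** (Tropp 2012). Consider $\nu$ i.i.d. positive semidefinite $b\times b$ matrices with mean $\mathrm{Id}$ and norm at most $R$. Their average dominates $\mathrm{Id}/2$ with probability at least $1-be^{-\nu/(8R)}$.
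- **Kolmogorov's inequality** (Kolmogorov 1939). For bounded smooth $g$ on $\mathbb R$ and integers $1\le J\le H$, we have $\|g^{(J)}\|_\infty\le2\|g\|_\infty^{1-J/H}\|g^{(H)}\|_\infty^{J/H}$.
- **Markov's polynomial inequality.** A polynomial $g$ of degree $k$ satisfies $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$.

## 3 SIGNED WEIGHTS: BASIC CONCEPTS

A *weight with error $b$* is a possibly randomized real statistic $w$ of an i.i.d. sample from $P$ such that, for every $P$,
$$I(d(P,G)\le r)-b\le\mathbb E_Pw\le I(d(P,G)\le r+\varepsilon)+b.\tag{2}$$
The usual rule accepts when the empirical distance is at most $r+\varepsilon/2$. By the DKW inequality, this *plug-in weight* has error $\gamma/2$ once $n\ge2\varepsilon^{-2}\log(4K/\gamma)$.

A general weight need only be correct on average. Its magnitude determines how many representatives are needed to average out its noise.

**Lemma 1** (a) Let $w$ have error $\gamma/2$ and $|w|\le M$, and let $w_i$ be its value on the runs at $\theta_i$. For any measurable $\psi:\Theta\to[0,1]$, with probability at least $1-4M^2/(m\gamma^2)$,
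$$\int_{\tilde\Theta(r)}\psi\,d\pi-\gamma\le\frac1m\sum_{i=1}^m\psi(\theta_i)w_i\le\int_{\tilde\Theta(r+\varepsilon)}\psi\,d\pi+\gamma.\tag{3}$$
(b) Suppose a weight with error $0.1$ uses $n_0$ runs and is bounded by $M\ge1$. Then some weight with error $\gamma/2$ uses at most $C\lambda n_0$ runs and is bounded by $(3M)^{C\lambda}$.

*Proof.* Part (a) follows from (2) and Chebyshev's inequality.

For (b), let $w'=(w+0.1)/1.2$. Its mean $\mu$ always lies in $[0,1]$. It is at least $5/6$ if $d(P,G)\le r$ and at most $1/6$ if $d(P,G)>r+\varepsilon$. For an odd number $T$ of independent copies, consider
$$\sum_{S\subseteq\{1,\dots,T\}:\,|S|>T/2}\ \prod_{i\in S}w_i'\prod_{i\notin S}(1-w_i').$$
This statistic is bounded by $(3M)^T$ and has mean $\mathbb P(\mathrm{Bin}(T,\mu)>T/2)$. By Hoeffding's inequality its error is at most $e^{-2T/9}$, so $T\le C\lambda$ suffices. □

Taking $\psi=1$ in (3) gives the volume. Taking $\psi$ to be an indicator gives the eligible volume inside a prescribed region.

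Our weights are built from the Poisson estimator. Let $Y_1,\dots,Y_R$ be runs from $P$, where $R$ is an independent Poisson variable with mean $\nu$. For bounded real $\phi$, define $e(\phi)=\prod_{j\le R}(1+\mathrm i\phi(Y_j)/\nu)$. Conditioning on $R$ gives
$$\mathbb E\,e(\phi)=\exp(\mathrm iP\phi),\qquad\mathbb E|e(\phi)|^2=\exp(P\phi^2/\nu).\tag{4}$$
We will therefore approximate eligibility by a short sum of exponentials $\exp(\mathrm iP\phi)$ with $P\phi^2$ small. The next lemma removes high frequencies.

**Lemma 2** For $H\ge s\ge1$, some probability density on $\mathbb R^s$ is within $L^1$ distance $e^{-H}$ of the standard normal density $\varphi$, and has a characteristic function that vanishes for $|t|^2>20H$.

*Proof.* The squared unitary Fourier transform of $\sqrt\varphi$ is the $N(0,\mathrm{Id}/4)$ density. Its mass outside $\{|t|^2\le5H\}$ is $\zeta\le2^{s/2}e^{-5H}$. Project $\sqrt\varphi$ onto the frequencies in this ball and normalize in $L^2$, obtaining a real function $g$. Then $\|g-\sqrt\varphi\|_2^2\le2\zeta$, so $\|g^2-\varphi\|_1\le2\sqrt{2\zeta}\le e^{-H}$. The Fourier transform of $g^2$ is supported in the ball of twice the radius. □

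## 4 SIGNED WEIGHTS: CONSTRUCTION PROCEDURE

Fix $A\ge1$, the factor by which we aim to undercut $\varepsilon^{-2}$ runs. Let $C_0,\dots,C_3$ be sufficiently large universal constants, chosen in this order. Put
$$B=A\sqrt K\Lambda^4,\qquad M=e^{C_2B},\qquad\nu=\left\lceil C_3\max\{1/(A\varepsilon^2),B^3\}\right\rceil.$$
Starting from $k_0=1$ and $s_0=\lceil C_1\sqrt K\rceil$, define
$$h_l=2^l\lceil C_0\Lambda\rceil,\qquad k_l=h_l^2k_{l-1},\qquad s_l=\lceil C_1h_l^{3/2}\rceil s_{l-1}.$$
Since $k_l=h_0^{2l}2^{l(l+1)}$, for all $l\ge0$ we have
$$Kk_le^{-h_l}\le10^{-3}2^{-l},\qquad s_l\le C^{l+1}\sqrt K\,k_l^{3/4}.\tag{5}$$

Let $L$ be the least $l\ge1$ with $k_l\ge Ah_l$. Minimality gives $k_L\le Ah_L^3$ and $L\le1+\sqrt{\log_2A}$. In particular, any fixed constant raised to the power $L$ is $O(A^{1/4})$. Hence
$$Kk_L\le CB^2,\qquad k_L^2h_L\le CB^3,\qquad h_Ls_L\le CB.\tag{6}$$

**A quantile tree.** To remove ties, attach an independent uniform variable to each simulated feature and order the pairs lexicographically. Identify a threshold $x\in\mathbb R$ with the pair $(x,1)$. Using a first block of $\nu$ runs, cut the range of each feature into $k_L$ intervals at its empirical $i/k_L$-quantiles.

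These intervals are the leaves of a tree. Level $0$ has one node for each feature. Each node at level $l-1$ splits into $h_l^2$ consecutive children containing equally many leaves, so level $l$ has $Kk_l$ nodes. For a node $u$ at a positive level, let $E_u$ be the event that its feature falls in the parent of $u$ and to the left of $u$.

If $x$ lies in a leaf $v$, the half-line up to $x$ is the disjoint union of an initial segment of $v$ and the sets $E_u$ for $u\in\mathrm{path}(v)$. Here $\mathrm{path}(v)$ consists of $v$ and its ancestors at positive levels.

**An idealized test.** Let $\hat P$ be the empirical distribution of a second block of $\nu$ runs, with marginals $\hat F_j$. Put $z_u^*=P(E_u)$ and $\hat z_u=\hat P(E_u)$. Let $\rho=2\varepsilon\sqrt{Ah_L}$, and let $[y]$ be the representative of $y$ modulo $2\rho$ in $[-\rho,\rho)$. For a vector $z=(z_u)$ and a point $x$ in a leaf $v$ of feature $j$, define
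$$\tilde F_j(x;z)=\hat F_j(x)+\sum_{u\in\mathrm{path}(v)}[z_u-\hat z_u].$$
Let $\chi_v(z)$ indicate that $|\tilde F_j(x;z)-G_j(x)|\le r+\varepsilon/2$ for all real $x$ in $v$. This function is $2\rho$-periodic in each coordinate and depends only on the coordinates in $\mathrm{path}(v)$.

For $1\le l\le L$, define the following matrix, indexed by the nodes at level $l$, and scale:
$$\Sigma_l=\big(\hat P(E_u\cap E_{u'})\big)_{u,u'}+\frac{\mathrm{Id}}{k_{l-1}},\qquad\tau_l^2=\frac{\varepsilon^2k_{l-1}}{128\cdot4^lh_l}.$$
Let $\xi$ have independent blocks $\xi^{(l)}\sim N(0,\tau_l^2\Sigma_l)$, and set
$$f(z)=\mathbb E_\xi\prod_v\chi_v(z+\xi).$$
Thus $f(z^*)$ is the acceptance probability of a test that sees the unknown vector $z^*$ with small Gaussian noise. We cannot run this test, but the next lemma lets us estimate its acceptance probability.

**Lemma 3** For every outcome of the first two blocks, there is a real trigonometric polynomial $\tilde f(z)=\sum_{t\in\mathcal T}c_te^{\mathrm i\langle t,z\rangle}$ with $\|f-\tilde f\|_\infty\le0.01$, $|c_t|\le2$ and $|\mathcal T|\le e^{CB}$. Every frequency satisfies
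$$\tau_l^2\,(t^{(l)})^\top\Sigma_l\,t^{(l)}\le60s_lh_l,\qquad1\le l\le L.\tag{7}$$

*Proof.* For a set $S$ of nodes at one level, let $\chi_S$ be the product of $\chi_v$ over the leaves below $S$. We approximate $f$ in stages. After stage $l$, the approximation is a linear combination of terms $\mathbb E\chi_S(z+\xi')$ with these properties:

- The set $S$ has at most $s_l$ nodes, all at level $l$.
- The noise $\xi'$ has independent blocks. Its blocks below level $l$ in the tree (levels $l+1,\dots,L$) are the original Gaussian ones. The other blocks may depend on the term.
- The absolute coefficients sum to at most $e^{2s_lh_l}$.

At stage $0$, apply approximate inclusion–exclusion with error $10^{-3}$ to the product of the $K$ indicators $\chi_{\{u\}}$ at level $0$. The degree is at most $s_0$, and (5) gives the coefficient bound.

At stage $l\ge1$, each current $\chi_S$ is a product of at most $s_{l-1}h_l^2$ indicators, one for each child of a node in $S$. Apply approximate inclusion–exclusion with error $e^{-2s_{l-1}h_l}$. The degree is at most $Cs_{l-1}h_l^{3/2}\le s_l$. The old coefficients sum to at most $e^{s_{l-1}h_l}$, so the added error is at most $e^{-h_l}$. By (5), the new coefficients sum to at most
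$$e^{s_{l-1}h_l}\cdot2(1+2Kk_l)^{s_l}\le e^{2s_lh_l}.$$

Each new term involves a set $S'$ of at most $s_l$ nodes at level $l$, and depends on no other coordinate at that level. Replace the Gaussian noise on $S'$ by the corresponding linear image of the density in Lemma 2, with $H=3s_lh_l$. Summed over all terms, this adds error at most $e^{-h_l}$. Later stages pass only to descendants of $S'$, so they never involve another coordinate at level $l$.

The total error is at most $10^{-3}+2\sum_{l\ge1}e^{-h_l}\le0.01$. Each final term is a bounded periodic function convolved with densities whose Fourier transforms have compact support. Hence the sum $\tilde f$ is a trigonometric polynomial of period $2\rho$. Its frequencies satisfy (7) and have at most $s_l$ nonzero entries at level $l$. Also $|c_t|\le\|\tilde f\|_\infty\le2$.

It remains to count the frequencies. Since $\Sigma_l\succeq\mathrm{Id}/k_{l-1}$, (7) bounds each entry at level $l$ by $C2^lh_l\sqrt{s_l}/\varepsilon$. By periodicity, the entry takes at most $C2^lh_l\sqrt{s_lAh_L}$ values. By (5) and $Ah_L\le k_L$, there are at most $e^{Ch_L}$ choices for the position and value of a nonzero entry. Therefore $\log|\mathcal T|\le Ch_L\sum_ls_l\le CB$ by (6). □

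Algorithm 1 summarizes the construction.

---

**Algorithm 1** Computing the signed weight of one representative.

**Require:** The reference $G$, the numbers $r,\varepsilon,A$, and $6\nu$ runs from $P$.

**Ensure:** A weight $w$ with $|w|\le100M$.

1. Build the quantile tree from the first $\nu$ runs.
2. Form $\hat P$ from the next $\nu$ runs, and compute $\tilde f$ as in Lemma 3.
3. Draw $R\sim\mathrm{Poisson}(\nu)$. If $R>4\nu$, **return** $0$.
4. On $R$ further runs, compute $w_0=\mathrm{Re}\sum_{t\in\mathcal T}c_t\,e(\phi_t)$, where $\phi_t=\sum_ut_uI(E_u)$.
5. **Return** $w=w_0\,I(|w_0|\le100M)$.

---

## 5 THEORETICAL STATISTICAL GUARANTEES

We first show that the weight has the right mean, whatever the marginals and the dependence among the features.

**Theorem 4** For every $G$, $r\ge0$ and $A\ge1$, Algorithm 1 returns a weight with error $0.1$.

*Proof.* We first analyze the idealized test. With probability at least $0.99$, the first two blocks satisfy the following:

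(a) Every leaf has $P$-mass at most $2/k_L$.

(b) Every node satisfies $|\hat z_u-z_u^*|\le\min\{\rho/2,1/k_L\}$.

(c) Every initial segment $D$ of every leaf satisfies $|\hat P(D)-P(D)|\le\varepsilon/4$.

To see this, note from (6) that $\nu$ exceeds a large multiple of $k_L^2h_L$. The DKW inequality gives (a), with failure probability at most $2Ke^{-h_L}$. Hoeffding's inequality gives (b), with failure probability at most $2e^{-h_L}$ per node.

For (c), let $D$ be an initial segment of a leaf $v$. Then
$$|\hat P(D)-P(D)|\le|\hat P(v)-P(v)|+\hat P(v)\,|\hat P(D\mid v)-P(D\mid v)|.$$
Apply Bernstein's inequality to the first term. Apply the DKW inequality to the second, conditionally on the number of runs in $v$. Under (a), the supremum over $D$ is at most
$$C\sqrt{h_L/(\nu k_L)}\le C/\sqrt{\nu A}\le\varepsilon/4,$$
except with probability $4e^{-h_L}$. The total failure probability is at most $10Kk_Le^{-h_L}\le0.01$.

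Under (a) and (b), the diagonal entries of $\Sigma_l$ are at most $4/k_{l-1}$. A coordinate of $\xi^{(l)}$ therefore exceeds $2^{-l}\varepsilon/4$ in absolute value with probability at most $2e^{-h_l}$. By (5), no coordinate does so with probability at least $0.99$. In that case reduction modulo $2\rho$ has no effect, and
$$\tilde F_j(x;z^*+\xi)-F_j(x)=\hat P(D)-P(D)+\sum_{u\in\mathrm{path}(v)}\xi_u,$$
where $v$ is the leaf containing $x$ and $D$ is its initial segment up to $x$. The right side is at most $\varepsilon/2$ in absolute value. Since $0\le f\le1$, we conclude that $\mathbb Ef(z^*)$ satisfies the bounds in (2) with $b=0.02$.

We next bound the second moment of $w_0$. Condition on the tree, and let $Z$ be the vector of indicators $I(E_u)$ at level $l$ for one run. It has at most $Kh_l^2$ nonzero entries. Put $\bar\Sigma_l=\mathbb EZZ^\top+\mathrm{Id}/k_{l-1}$. The matrix
$$\bar\Sigma_l^{-1/2}\big(ZZ^\top+\mathrm{Id}/k_{l-1}\big)\bar\Sigma_l^{-1/2}$$
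has mean $\mathrm{Id}$ and norm at most $2Kk_l$. By the matrix Chernoff bound, the event $\Omega=\{\bar\Sigma_l\preceq2\Sigma_l\text{ for all }l\}$ satisfies
$$\mathbb P(\Omega^c)\le LKk_L\exp\big(-\nu/(16Kk_L)\big).\tag{8}$$
On $\Omega$, (5) and (7) give, for every $t\in\mathcal T$,
$$\sqrt{P\phi_t^2}\le\sum_{l=1}^L\frac{\sqrt{120s_lh_l}}{\tau_l}\le\frac{CK^{1/4}\Lambda^{7/4}}{\varepsilon}\sum_{l\ge1}C^lk_{l-1}^{-1/8}\le\frac{CK^{1/4}\Lambda^{7/4}}{\varepsilon}.$$
The series converges because $k_l\ge2^{l^2}$, which is why the depth of the tree costs nothing. Hence $P\phi_t^2/\nu\le CB$.

For the analysis, define $w_0$ for all values of $R$ by extending the sequence of runs. Condition on the first two blocks. Since $P\phi_t=\langle t,z^*\rangle$, (4) shows that $w_0$ has mean $\tilde f(z^*)$. On $\Omega$, its second moment is at most $4|\mathcal T|^2e^{CB}\le M$. This fixes $C_2$, independently of $C_3\ge1$.

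Finally, we account for the truncations. On $\Omega$, Step 5 changes the mean by at most $M/(100M)=0.01$. Since $\mathbb P(R>4\nu)\le e^{-\nu}$, Step 3 changes it by at most $\sqrt{Me^{-\nu}}$. Together with Lemma 3, this gives
$$|\mathbb Ew-\mathbb Ef(z^*)|\le0.02+\sqrt{Me^{-\nu}}+(100M+1)\,\mathbb P(\Omega^c).$$
By (6), (8) and $\nu\ge C_3B^3$, the right side is at most $0.04$ when $C_3$ is large enough. □

We now choose $A$ as large as the number of representatives permits.

**Theorem 5** Let $G$ and $r\ge0$ be arbitrary. Suppose that $\log m\le\varepsilon^{-1/2}$ and
$$n\ge\frac C{\varepsilon^2}\min\left\{\lambda+\Lambda,\ \frac{\lambda^2\sqrt K\Lambda^5}{\log m}\right\}.$$
Then there is a weight using $n$ runs such that, for every simulator and every fixed $\psi$, (3) holds with probability at least $1-4m^{-1/3}$. In particular, $n^*\le n$. The first term in the minimum needs no upper bound on $m$.

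*Proof.* For the first term, use the plug-in weight in Lemma 1(a), together with $m\ge\gamma^{-3}$.

For the second, set $B=c_0\log m/\lambda$ and $A=B/(\sqrt K\Lambda^4)$, where $c_0$ is a small constant. If $A<1$, the second term exceeds $c_0\lambda\Lambda$, and the plug-in weight again suffices.

If $A\ge1$, then $AB^3\le B^4\le\varepsilon^{-2}$, so Algorithm 1 uses at most $C/(A\varepsilon^2)$ runs. By Theorem 4 and Lemma 1(b), some weight with error $\gamma/2$ uses at most $C\lambda/(A\varepsilon^2)\le n$ runs. It is bounded by $e^{C\lambda B}\le m^{1/6}$. Moreover, $B\ge1$ gives $\gamma^{-2}\le m^{2c_0}\le m^{1/3}$. Lemma 1(a) completes the proof. □

## 6 LOWER BOUNDS ON THE REPLICATION SIZE

For the lower bounds we assume
$$\varepsilon\le r\le1/16,\qquad\text{and for each }j\text{ there is }x_j\text{ with }G_j(x_j)=1/2.\tag{9}$$
The second condition holds for continuous marginals, and for data of even size without ties.

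For $p\in[0,1]^K$, let $P_p$ have independent features. Feature $j$ is drawn from $G_j$ conditioned on $(-\infty,x_j]$ with probability $p_j$, and from $G_j$ conditioned on $(x_j,\infty)$ otherwise. Then
$$d(P_p,G)=\Delta(p):=\max_j|p_j-1/2|.$$
For $n$ runs, the numbers of outputs at or below each $x_j$ are sufficient. Their law is $Q_p=\bigotimes_j\mathrm{Bin}(n,p_j)$. We write $Q_\mu=\int Q_p\,\mu(dp)$.

Let $\mathcal F_K(M)$ be the class of functions $p\mapsto a+Q_pw$ on $[0,1]^K$, where $a\in\mathbb R$ and $|w|\le M$. We start with a duality statement.

**Lemma 6** Let $\underline f$ and $\overline f$ be bounded functions on $[0,1]^K$. If no $f\in\mathcal F_K(M)$ satisfies $\underline f\le f\le\overline f$, then there are finitely supported probability distributions $\mu_0,\mu_1$ with
$$\mu_1\underline f-\mu_0\overline f>M\|Q_{\mu_1}-Q_{\mu_0}\|_1.$$

*Proof.* The vector $w$ ranges over a finite-dimensional cube. By the minimax theorem,
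$$\min_{|w|\le M}\Big\{\sup_p\big(\underline f(p)-Q_pw\big)+\sup_p\big(Q_pw-\overline f(p)\big)\Big\}=\sup_{\mu_0,\mu_1}\Big\{\mu_1\underline f-\mu_0\overline f-M\|Q_{\mu_1}-Q_{\mu_0}\|_1\Big\}.$$
If this value were nonpositive, a minimizer $w$ and $a=\sup_p(\underline f(p)-Q_pw)$ would give a function between $\underline f$ and $\overline f$. □

It follows that any accurate estimator, however it combines the representatives, yields an object much like a weight.

**Lemma 7** If (9) holds and an accurate estimator exists, then some $f\in\mathcal F_K(m)$ satisfies
$$I(\Delta\le r)\le f\le I(\Delta\le r+\varepsilon)+2\gamma.\tag{10}$$

*Proof.* Otherwise, Lemma 6 gives $\mu_0,\mu_1$ with
$$\mu_1(\Delta\le r)>\mu_0(\Delta\le r+\varepsilon)+2\gamma,\qquad\|Q_{\mu_1}-Q_{\mu_0}\|_1<1/m.$$
Partition $\Theta$ into $T$ cells of equal $\pi$-mass. Under hypothesis $b\in\{0,1\}$, draw $p\sim\mu_b$ independently for each cell and set $P^\theta=P_p$ on that cell.

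As $T\to\infty$, the representatives fall in distinct cells with probability tending to one. The two laws of the observations, including the $\theta_i$, are therefore within total variation distance $1/2+o(1)$.

By the law of large numbers, $V(r)\to\mu_1(\Delta\le r)$ under hypothesis $1$, and $V(r+\varepsilon)\to\mu_0(\Delta\le r+\varepsilon)$ under hypothesis $0$. By (1), thresholding $\hat V$ gives a test with both errors at most $0.1+o(1)$. This requires total variation distance at least $0.8-o(1)$, a contradiction. □

Next we show that, for one feature, such a function cannot rise quickly from an interval on which it is small.

**Lemma 8** Let $1\le J\le H$ be integers, and let $f\in\mathcal F_1(e^H)$ satisfy $|f|\le2$. Let $D\subset[1/4,3/4]$ be an interval of length $\varepsilon$, and let $p^*\in[1/4,3/4]$ be within $2\varepsilon$ of $D$. Then
$$|f(p^*)|\le20^{J-1}\sup_D|f|+4\left(\frac{86\,\varepsilon\sqrt{nH}}J\right)^J.$$

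*Proof.* Write $f=a+Q_pw$. Substitute $p=(1+\sin t)/2$ and put $g(t)=f(p)$. For complex $t$ we have $|p|+|1-p|=\cosh(\mathrm{Im}\,t)$. The binomial theorem then gives
$$|g(t)-a|\le\exp\big(H+n(\mathrm{Im}\,t)^2/2\big).$$
Cauchy's estimate on circles of radius $\sqrt{H/n}$ yields $\|g^{(H)}\|_\infty\le(e^{3/2}\sqrt{nH})^H$ on $\mathbb R$. By Kolmogorov's inequality,
$$\|g^{(J)}\|_\infty\le4(e^{3/2}\sqrt{nH})^J.$$

In the variable $t=\arcsin(2p-1)$, the interval $D$ has length at least $2\varepsilon$. All its points are within $7\varepsilon$ of the point $t^*$ corresponding to $p^*$. Interpolate $g$ at $J$ nodes in this interval with spacing $2\varepsilon/J$. The absolute values of the Lagrange basis polynomials at $t^*$ sum to at most
$$\frac{(7J)^{J-1}}{(J-1)!}\le20^{J-1}.$$
The interpolation remainder is at most $\|g^{(J)}\|_\infty(7e\varepsilon/J)^J$. Since $7e^{5/2}<86$, the claim follows. □

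We use Lemma 8 twice. Applied directly, it gives the dependence on $\gamma$. Applied through Lemma 6, it gives two populations of coins that are hard to distinguish, which we combine across the features.

**Theorem 9** Under (9), for every integer $J\ge1$,
$$n^*\ge\frac c{\varepsilon^2}\max\left\{\frac{\lambda^2}{\log m},\ K^{-2/J}\min\left(J,\frac{\sqrt K}{5^J\log m}\right)\right\}.$$

*Proof.* Let $n=n^*$, and take $f$ from Lemma 7.

For the first bound, fix $p_2=\dots=p_K=1/2$. The resulting function of $p_1$ belongs to $\mathcal F_1(m)$. It is at least $1$ at $p^*=1/2+r$, and lies in $[0,2\gamma]$ on $[p^*+2\varepsilon,p^*+3\varepsilon]$. Apply Lemma 8 with $H=\lceil\log m\rceil$ and $J_0=\lceil\lambda/6\rceil$ nodes. Since $20^{J_0-1}\cdot2\gamma\le2\sqrt\gamma\le0.2$, we get
$$86\,\varepsilon\sqrt{nH}\ge J_0/5.$$
This proves the first bound. It also implies the second when $25^J>K$.

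Now assume $25^J\le K$. Put
$$\beta=\frac1{10K},\qquad H=\max\left\{J,\left\lceil\frac{2\cdot5^J\log m}{\sqrt K}\right\rceil\right\}.$$
It suffices to prove that
$$\varepsilon\sqrt{nH}>10^{-3}J\beta^{1/J}.\tag{11}$$
Suppose that (11) fails. Let $D=[1/2+r-\varepsilon,\,1/2+r]$ and $p^*=1/2+r+2\varepsilon$. By Lemma 8, no $g\in\mathcal F_1(e^H)$ satisfies
$$\beta I(p=p^*)\le g(p)\le I(p\notin D)+\tfrac12\beta\,20^{1-J},$$
since such a function would have $g(p^*)\le\beta/2+0.35\beta$. Lemma 6 therefore gives distributions $\mu_0,\mu_1$ on $[0,1]$ with
$$\beta\mu_1(\{p^*\})>\mu_0(D^c)+\tfrac12\beta\,20^{1-J}+e^H\|Q_{\mu_1}-Q_{\mu_0}\|_1.$$
In particular,
$$\mu_0(D^c)\le\frac1{10K},\qquad\mu_1(\{p^*\})\ge\frac{10}{20^J},\qquad\|Q_{\mu_1}-Q_{\mu_0}\|_1\le\frac{e^{-H}}{10K}.\tag{12}$$

For $y\in[0,1]$, draw $p_1,\dots,p_K$ independently from $(1-y)\mu_0+y\mu_1$, and let $\Psi(y)=\mathbb Ef(p)$. By (10), $0\le\Psi\le1.02$.

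At $y=0$, all coordinates lie in $D$ with probability at least $0.9$, so $\Psi(0)\ge0.9$. At $y_0=20^J/K\le1$, some coordinate equals $p^*$ with probability at least $1-e^{-10}$, so $\Psi(y_0)\le0.03$.

On the other hand, $\Psi$ is close to a polynomial of low degree. Writing $f=a+Q_pw$, we have
$$\Psi(y)=a+\big(Q_{\mu_0}+y(Q_{\mu_1}-Q_{\mu_0})\big)^{\otimes K}w.$$
By (12), the coefficient of $y^j$ for $j\ge1$ has absolute value at most
$$m\binom Kj\|Q_{\mu_1}-Q_{\mu_0}\|_1^j\le me^{-Hj}10^{-j}.$$
Truncate $\Psi$ at degree $k=\lfloor\log m/H\rfloor$. This changes it by at most $1/9$ on $[0,1]$ and preserves its value at $0$. The truncated polynomial is bounded by $1.2$ on $[0,1]$, and falls by at least $0.75$ between $0$ and $y_0$. Markov's polynomial inequality now gives
$$0.75\le2.4\,k^2y_0\le2.4\cdot\frac K{4\cdot25^J}\cdot\frac{20^J}K\le0.6.$$
This contradiction proves (11). □

Theorems 5 and 9 together give the following rules for the replication size. The first is immediate.

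**Corollary 10** Suppose that (9) holds and $\log m\le\varepsilon^{-1/2}$. With constants depending only on $K$,
$$n^*\asymp\frac{\log^2(1/\gamma)}{\varepsilon^2\log m}.$$

At $\gamma=m^{-1/3}$ this is $\varepsilon^{-2}\log m$, the order given by the union bound in Theorem 4 of Bai and Lam (2020). At that accuracy, measuring the set is as costly as classifying every representative. At fixed accuracy it is cheaper by a factor of order $\log^2m$.

**Corollary 11** Suppose that (9) holds, and fix $\gamma$. Constants here may depend on $\gamma$.

(a) If $\log m\le\varepsilon^{-1/2}$, then
$$c\,e^{-C\sqrt{\log K}}\min\left\{1,\frac{\sqrt K}{\log m}\right\}\le\varepsilon^2n^*\le C\log^5(eK)\min\left\{1,\frac{\sqrt K}{\log m}\right\}.$$

(b) If $K\ge(\log m)^{2+\delta}$ for some $\delta>0$, then $n^*\asymp\varepsilon^{-2}\log K$, with constants also depending on $\delta$. The plug-in weight attains this order.

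*Proof.* The upper bounds follow from Theorem 5. For (a), take $J=\lceil\sqrt\Lambda\rceil$ in Theorem 9.

For (b), we have $\sqrt K/\log m\ge K^\kappa$ with $\kappa=1/2-1/(2+\delta)>0$. Take $J=\lceil\kappa\log K/(2\log5)\rceil$. Then $K^{-2/J}\ge5^{-4/\kappa}$, and the minimum in Theorem 9 is at least $\min\{J,K^{\kappa/2}/5\}\ge c\kappa\log K$. □

Finally, we return to random real data. Let $K=1$ and $\eta=q_{1-\alpha}/\sqrt N$, where $q_{1-\alpha}$ is the KS critical value at a fixed level. Let $V_N$ be the volume function for the reference $P_N^{\theta_0}$. We call the volume *consistently estimable* if, for every fixed $\delta,\gamma>0$, some estimators satisfy
$$\mathbb P\big(V_N(\eta)-\gamma\le\hat V\le V_N((1+\delta)\eta)+\gamma\big)\to1$$
as $N\to\infty$, uniformly over the simulator and $\theta_0\in\Theta$.

**Corollary 12** Suppose that $K=1$, $m\to\infty$ and $\log m=O(N^{1/4})$. The volume is consistently estimable if and only if $n=\omega(N/\log m)$.

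*Proof.* For sufficiency, we may decrease $\delta$ and $\gamma$. Choose $\delta$ small enough that $\varepsilon=\delta\eta$ satisfies $\log m\le\varepsilon^{-1/2}$. Then apply Theorem 5 conditionally on the data.

For necessity, fix $\delta\le1/4$ and $\gamma=1/100$, and let $G$ be the law of a fair coin. Any simulator can be changed at a single point $\theta_0$ so that $P^{\theta_0}=G$. This affects neither its volumes nor the law of the simulated observations.

By the central limit theorem, the event $d(P_N^{\theta_0},G)\le\delta\eta$ has a positive limiting probability. On this event,
$$V_N(\eta)\ge V((1-\delta)\eta),\qquad V_N((1+\delta)\eta)\le V((1+2\delta)\eta).$$
Run the assumed estimator on artificial fair-coin data conditioned on this event. For large $N$, it is accurate for the reference $G$, with $r=(1-\delta)\eta$ and $\varepsilon=3\delta\eta$. Theorem 9 gives
$$\frac{n\log m}N\ge\frac c{\delta^2q_{1-\alpha}^2}.$$
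Since $\delta$ is arbitrary, the claim follows. □

## 7 CONCLUSION

We have bounded from both sides the replication size needed to measure an eligibility set. For scalar outputs, with $m\to\infty$ and $\log m=O(N^{1/4})$, the condition $n=\omega(N)$ can be relaxed to $n=\omega(N/\log m)$ and no further. Under the conditions of Corollary 11, the saving shrinks roughly like $1/\sqrt K$ as features are added, and ends at about $\log^2m$ features.

These results concern independently sampled representatives and independent runs, with no smoothness in $\theta$. The weights recover volumes and integrals over the set, rather than the eligibility of individual points. They lower $n$ for a given $m$, but do not lower the order of the smallest total budget $mn$. Their constants are large, and we make no claim of practical efficiency. We have not determined the subpolynomial factor in Corollary 11(a), or the joint dependence on $K$ and $\gamma$.
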